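# On the Sample Complexity of Privacy-preserving Fisher Classification for Separated Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's discriminant analysis classifies data by solving a generalized eigenvalue problem, and its private versions first approximate the generalized eigenvectors. We show that this step can cost polynomially more samples than classification itself. Consider $K$ equally likely Gaussian classes in $\mathbb R^d$ with a common, unknown and arbitrarily ill-conditioned covariance. Suppose their means are at Mahalanobis distance at least a given $\Delta\ge C\sqrt{\log K}$. For $\epsilon\le1$, we give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that reaches small constant classification error with $\tilde O((d+K+Kd/\Delta^2)/\epsilon)$ samples. It needs no initial vector and no regularization.

When $\Delta^2\le d/(C\log d)$ and $\delta\le\epsilon/d^2$, this is optimal up to logarithmic factors among all private learners, whatever form their classifiers take. For the same $\delta$ and $K\le d/100$, privately approximating the Fisher eigenspace takes $\Omega(Kd/(\Delta\epsilon))$ samples. Finally, if $s$ unknown features already separate the classes and $\Delta$ exceeds a logarithmic threshold, an exponential-time variant outputs an $s$-sparse classifier with $s$ in place of $d$ in the upper bound.

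**Keywords:** Differential Privacy, Generalized eigenvalue, Fisher's discriminant analysis, Sample complexity

## 1. Introduction

A main use of the generalized eigenvalue problem (GEP) in learning is Fisher's discriminant analysis (FDA). One projects the data onto the leading generalized eigenvectors of the between-class and within-class scatter matrices, and classifies in the projected space. The standard model for this procedure is the following.

**Definition 1 (Separated Gaussian classes)** *A record $(x,y)$ has $y$ uniform on $[K]$, $K\ge2$, and $x\mid y\sim\mathcal N(\mu_y,\Sigma)$ with $\Sigma\succ0$. Class $j$ is $\Delta$-isolated if*
$$(\mu_j-\mu_k)^\top\Sigma^{-1}(\mu_j-\mu_k)\ge\Delta^2\quad\text{for all }k\ne j.$$
*The model is $\Delta$-separated if every class is $\Delta$-isolated. It is $(s,\Delta)$-separated if its marginal on some set of $s$ features is $\Delta$-separated.*

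The definition places no bound on the means or on the condition number of $\Sigma$.

Chen et al. (2025) set two goals for the GEP under differential privacy (DP): accurate eigenvectors, and accurate classification. Like Hu et al. (2023), they state error bounds for the first goal. They examine the second by experiment, and close by asking how sparsity and classification accuracy can be kept together in high dimensions.

We study the second goal directly. The two goals turn out to have different prices, because a classifier needs only a few random mixtures of the Fisher directions. Throughout, $\epsilon\le1$. Our contributions are as follows.

- **An efficient algorithm.** For $\Delta$-separated models with $\Delta^2\ge C\log K$, we reach small constant error in polynomial time with $\tilde O((d+K+Kd/\Delta^2)/\epsilon)$ samples. The algorithm is affine equivariant and is private on every dataset (Theorems 8 and 10).
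- **Matching lower bounds.** If also $\Delta^2\le d/(C\log d)$ and $\delta\le\epsilon/d^2$, every private learner needs $\Omega((d/\log d+Kd/\Delta^2)/\epsilon)$ samples, even if its classifier is nonlinear (Theorems 12 and 13).
- **A separation of the two goals.** For $\delta\le\epsilon/d^2$, large $d$ and $K\le d/100$, approximating the Fisher eigenspace needs $\Omega(Kd/(\Delta\epsilon))$ samples (Theorem 14). At $K=\Delta^2=\lfloor d/100\rfloor$ this is $d^{3/2}/\epsilon$, while classification needs $\tilde O(d/\epsilon)$.
- **Sparse classifiers.** For $(s,\Delta)$-separated models with $\Delta$ above a logarithmic threshold, $\tilde O((s+K+Ks/\Delta^2)/\epsilon)$ samples give a classifier that reads only $s$ features (Theorem 11). This allows $d\gg n$ and any covariance, but the algorithm takes exponential time.

## 2. Related Works

Hu et al. (2023), Xia et al. (2024) and Chen et al. (2025) study private generalized eigenvectors, and Kumar et al. (2026) study private sparse PCA. Their bounds concern estimation error. We know of no earlier determination of the private sample complexity of multi-class Gaussian classification with unknown covariance.

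Existing tools offer two routes to such a classifier. The first is to whiten the data privately, but estimating $\Sigma$ to constant spectral error takes $\Omega(d^{3/2})$ samples for small $\delta$ (Kamath et al., 2022). The second is to run a covariance-aware mean or regression estimator for each class (Brown et al., 2023; Kuditipudi et al., 2023; Brown et al., 2024), which uses order $Kd$ samples. At $K=\Delta^2=\sqrt d$, both routes cost $d^{3/2}$, and our algorithm costs $\tilde O(d)$ for constant $\epsilon$.

Several of our ingredients are known.

- Random projections preserve the separation of Gaussians (Dasgupta, 1999; Durrant and Kabán, 2010). Nguyen et al. (2020) use them to learn large-margin halfspaces privately. Their bound corresponds to our term $d/\Delta^2$ for two classes with known covariance.
- Gaussian samples hide small changes in their covariance (Blocki et al., 2012; Alabi et al., 2023).
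- Our acceptance test follows propose-test-release (Dwork and Lei, 2009) and the leverage tests of Brown et al. (2023, 2024). Subsampling was used to turn weak privacy notions into DP by Li et al. (2012) and Gehrke et al. (2012).
- Our lower bounds build on tracing and score attacks (Dwork et al., 2015; Cai et al., 2023). Feldman et al. (2025) prove related memorization bounds for Gaussian classification.

The new parts are the projection law (1), its stability under deletion, and a multi-scale attack that applies to arbitrary classifiers.

## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_Q=(u^\top Qu)^{1/2}$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(dK/(\epsilon\delta))$. Running time counts real arithmetic operations and draws of standard random variables.

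For $Q,Q'\succ0$, let
$$\operatorname{dist}(Q,Q')=\|\log(Q^{-1/2}Q'Q^{-1/2})\|_F.$$
This is a metric, and it is invariant under congruence (Bhatia, 2007).

**Definition 2 (Differential Privacy; Dwork et al., 2006)** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record.*

Both the features and the label of a record are protected. We use post-processing and basic composition freely.

**Lemma 3 (Quadratic forms; Laurent and Massart, 2000)** *For a standard Gaussian vector $g$ and symmetric $H$, with probability at least $1-e^{-t}$,*
$$g^\top Hg\le\operatorname{tr}H+2\sqrt t\,\|H\|_F+2t\|H\|.$$
*Also, $\Pr[\chi^2_r\le r/2]\le e^{-r/16}$.*

**Lemma 4 (Gaussian matrices; Davidson and Szarek, 2001; Vershynin, 2018)** *Let $G$ be a $p\times r$ standard Gaussian matrix and $Q\succeq0$. Each of the following holds with probability at least $1-2e^{-t}$:*

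- *If $p\ge r$, the singular values of $G$ lie within $\sqrt r+\sqrt{2t}$ of $\sqrt p$.*
- *$\|Q^{1/2}G\|\le\sqrt{\operatorname{tr}Q}+\sqrt{\|Q\|}\,(\sqrt r+\sqrt{2t})$.*

**Fisher's Discriminant Analysis.** The population pair consists of $\frac1K\sum_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^\top$ and $\Sigma$, where $\bar\mu$ is the average of the means. The *Fisher eigenspace* is spanned by its generalized eigenvectors with nonzero eigenvalue. It equals the span of the vectors $\Sigma^{-1}(\mu_j-\mu_k)$. If this space is supported on $s$ features, then a $\Delta$-separated model is $(s,\Delta)$-separated.

**Definition 5 (Private classification)** *A learner receives $n$ independent records and outputs a possibly randomized classifier $f$. Its error is $\Pr[f(x)\ne y]$ on a fresh record. We let $n^*$ be the least $n$ at which some $(\epsilon,\delta)$-DP learner has expected error at most $1/10$ on every model in the family considered.*

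## 4. Method

Fix $\Delta\ge1$, $\epsilon\in(0,1]$ and $\alpha,\delta\in(0,1/4]$, where $\alpha$ is the target error. The public parameters are
$$\ell=\Big\lceil C_1\log\frac{dK}{\alpha\epsilon\delta}\Big\rceil,\qquad h=\min\{d,K+\Delta^2\},\qquad \gamma=\frac hd,\qquad \Gamma=50h\ell,$$
$$r=\Big\lceil C_2\ell\Big(1+\frac h{\Delta^2}\Big)\Big\rceil,\qquad m=\Big\lceil C_3\ell^2\Big(1+\frac dK+\frac d{\Delta^2}\Big)\Big\rceil,\qquad N=2Km,\qquad \nu=\frac{54\sqrt{\Gamma r\ell}}m.$$
The constants $C_2\ge16$, $C_3$, $C_4$ (used below) and $C_1$ are chosen sufficiently large, in this order.

For a sample $S$, let $n_j$ be the class sizes, $\hat\mu_j$ the class means, and $z_i=x_i-\hat\mu_{y_i}$ the residuals. Let $M$ be the $d\times K$ matrix with columns $\frac4\Delta(\hat\mu_j-\frac1K\sum_k\hat\mu_k)$. Define
$$A=MM^\top,\qquad B=\frac1N\sum_{i\in S}z_iz_i^\top,\qquad Q=(1+\gamma)B^{-1}-(A+B)^{-1}.\tag{1}$$
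If simultaneous reduction gives $\Phi^\top B\Phi=I$ and $\Phi^\top A\Phi=\operatorname{diag}(\lambda_i)$, then
$$Q=\Phi\operatorname{diag}\Big(\gamma+\frac{\lambda_i}{1+\lambda_i}\Big)\Phi^\top.$$

A draw from $\mathcal N(0,Q)$ is therefore a random mixture of the generalized eigenvectors. The weights saturate, so distant classes cannot drown out close pairs. The floor $\gamma$ supplies the noise needed for privacy. Each draw contributes about $\Delta^2/h$ or more to the squared separation of every pair, which explains the choice of $r$.

One statistic controls the influence of every record:
$$\psi(S)=\max\Big\{\max_j\frac m{n_j},\ \max_{i\in S}\frac{\|z_i\|_Q}{\sqrt\Gamma}\Big\}.$$
We set $\psi(S)=\infty$ if a class is empty or $B$ is singular.

**Algorithm 1** Randomized Fisher Projection

**Input:** $n\ge41\ell N/\epsilon$ records, and parameters $\Delta,\alpha,\epsilon,\delta$.
**Output:** A classifier, or $\bot$.

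1. Repeat Steps 2–4 at most $\ell$ times. If no round returns, output $\bot$.
2. Form $S$ by keeping each record independently with probability $N/n$.
3. With probability $\frac12\exp(-\ell\max\{\psi(S)-1,0\})$, go to Step 4. Otherwise end the round.
4. Draw $W\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,Q)$ columns. Set $c_j=W^\top\hat\mu_j+\mathcal N(0,\nu^2I_r)$ for each $j$. Return $W$, the $c_j$, and the classifier $f(x)=\arg\min_j\|W^\top x-c_j\|$.

Because of Step 2, we only need to analyze the deletion of a record. All proofs are in the Supplementary Material.

**Lemma 6** *Suppose $\mathcal A$ outputs $\bot$ with probability at least $1/2$ on every sample. Suppose also that, for some $a\ge2$,*
$$\Pr[\mathcal A(S)\in O]\le a\Pr[\mathcal A(S')\in O]+\delta_0$$
*whenever $S'$ is $S$ with one record deleted and $\bot\notin O$. Then running $\mathcal A$ on a subsample of rate $q\le1/2$ is $(2aq,\delta_0)$-DP.*

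**Theorem 7** *Fix a constant $c_0\in(0,1/4]$, and take $C_3$ large in terms of $c_0$ and $C_2$. If $\psi(S)\le2$ and $S'$ is $S$ with one record deleted, then*
$$\operatorname{dist}(Q(S),Q(S'))\le c_0/\sqrt{r\ell}\qquad\text{and}\qquad\psi(S')\le\psi(S)+1/\ell.$$

**Theorem 8** *Algorithm 1 is $(\epsilon,\delta)$-DP and runs in polynomial time.*

For the sparse case we first select features. Put $\Delta_1=\Delta/\sqrt{2\ell}$. Say that a sample *fits* $I\subseteq[d]$ if, for every $j\ne k$, there are a vector $w$ supported on $I$ and numbers $a_1,\dots,a_K$ such that
$$a_j-a_k\ge\Delta_1\qquad\text{and}\qquad|w^\top x-a_y|\le1\ \text{ for all records }(x,y)\text{ in the sample}.\tag{2}$$

**Algorithm 2** Sparse Randomized Fisher Projection

1. Set aside $n_1=\lceil C_4\ell^2(s/\alpha+K+Ks/\Delta^2)/\epsilon\rceil$ records.
2. For each $I$ of size $s$, let $u(I)$ be the fewest of these records that must be deleted for the rest to fit $I$.
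3. Draw $\hat I$ with probability proportional to $\exp(-\epsilon u(\hat I)/2)$.
4. Run Algorithm 1 on the other records, using only the features in $\hat I$ and separation $\Delta_1/4$.

**Theorem 9** *Algorithm 2 is $(\epsilon,\delta)$-DP.*

## 5. Error Estimation

**Theorem 10** *Let the records follow Definition 1, and suppose that*
$$\Delta^2\ge C\log\frac K\alpha,\qquad n\ge\frac{C\ell^3}{\epsilon}\Big(d+K+\frac{Kd}{\Delta^2}\Big).$$
*With probability at least $1-\alpha$, Algorithm 1 returns a classifier whose error on each $\Delta$-isolated class is at most $\alpha$.*

No separation is required among the remaining classes. The sparse result uses this, since feature selection may sacrifice a few classes.

**Theorem 11** *Let the model be $(s,\Delta)$-separated, and suppose that*
$$\Delta^2\ge C\ell^2,\qquad n\ge\frac{C\ell^4}{\epsilon}\Big(\frac s\alpha+K+\frac{Ks}{\Delta^2}\Big).$$
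*With probability at least $1-2\alpha$, Algorithm 2 returns a classifier that reads $s$ features and has error at most $2\alpha$.*

## 6. Lower Bounds

In this section $\epsilon\le1$ and $\delta\le\epsilon/d^2$. The first bound is the cost of unknown means, and the second is the cost of an unknown covariance.

**Theorem 12** *If $d\ge C\log K$, then $n^*\ge Kd/(11\Delta^2\epsilon)$ for $\Delta$-separated models, even if $\Sigma=I$ is known.*

**Theorem 13** *If $1\le\Delta^2\le d/(C\log d)$ and $d\ge4$, then $n^*\ge d/(C\epsilon\log d)$ for $\Delta$-separated models, even if the means are known.*

The proof of Theorem 13 nests $\log d$ regression problems at different scales. With too few samples, the classifier's sensitivity to the whitened features halves from one scale to the next, until it is too small to tell neighboring classes apart.

**Theorem 14** *Let $d\ge C$ and $K\le d/100$. Consider $\Delta$-separated models with $\Sigma=I$ and with $K-1$ nonzero generalized eigenvalues, all in $[0.6,1.5]\cdot\Delta^2/K$. Suppose that on each such model an $(\epsilon,\delta)$-DP algorithm outputs, with probability at least $0.9$, a $(K-1)$-dimensional subspace whose principal angles with the Fisher eigenspace are at most $60^\circ$. Then $n\ge Kd/(33\Delta\epsilon)$.*

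**Corollary 15** *For $\Delta$-separated models with $C\log K\le\Delta^2\le d/(C\log d)$,*
$$n^*=\tilde\Theta\Big(\frac d\epsilon\Big(1+\frac K{\Delta^2}\Big)\Big).$$
*For $(s,\Delta)$-separated models with $C\ell^2\le\Delta^2\le s/(C\log s)$, the same holds with $s$ in place of the leading factor $d$.*

The upper bounds are Theorems 10 and 11 with $\alpha=1/40$. The sparse lower bound follows from Theorems 12 and 13 in dimension $s$, after padding each record with independent Gaussian features.

## 7. Conclusions

For balanced Gaussian classes with a common covariance, we determined the sample complexity of private classification up to logarithmic factors, in the range of Corollary 15. With many well-separated classes, it is polynomially smaller than the cost of the generalized eigenvectors on which FDA is built.

For the sparse question of Chen et al. (2025), we settle the number of samples in this model but not the running time. A polynomial-time selection step at the same rate remains open. We also do not prove optimality when $\Delta^2$ exceeds $d/(C\log d)$. Our algorithms take $\Delta$ as an input, their constants are not tuned, and we report no experiments.

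## Supplementary Material

### A. Proof of Lemma 6

The hypothesis extends to events containing $\bot$, because these have probability at least $1/2$ on every sample and $a\ge2$.

Let $P,P'$ be the output laws on two neighboring datasets. Let $P_0$ be the law on their $n-1$ common records, at the same rate $q$. Conditioning on whether the differing record is kept gives
$$P(O)\le(1-q+aq)P_0(O)+q\delta_0,\qquad P'(O)\ge(1-q)P_0(O).$$
Hence $P(O)\le(1+2aq)P'(O)+\delta_0$. ∎

### B. Proof of Theorem 7

Let the deleted record have label $j$ and residual $z$. Since $\psi(S)\le2$, we have $n_j-1\ge m/4$ and $z^\top Qz\le4\Gamma$. Deletion moves $\hat\mu_j$ by $-z/(n_j-1)$, so
$$B'=B-vv^\top,\quad v=\sqrt{\frac{n_j}{(n_j-1)N}}\,z,\qquad\quad M'=M-bt^\top,\quad b=\frac{4z}{\Delta(n_j-1)},$$
where $t=e_j-\mathbf 1/K$ has $\|t\|\le1$.

We change $B$ first and $M$ second. Let $Q_1$ be (1) evaluated at $(B',M)$. A linear change of coordinates acts on $Q,Q_1,Q'$ by one congruence, so we may choose coordinates separately in each step.

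**Changing $B$.** Take coordinates with $B=I$. Put $R=(I+A)^{-1}$ and $P=I-R$. These matrices commute, lie between $0$ and $I$, and satisfy $Q=\gamma I+P$. Let
$$\omega=v^\top Qv=\gamma\|v\|^2+v^\top Pv\le8\Gamma/N.$$
Then $\|v\|^2\le\omega/\gamma\le400d\ell/N\le1/16$. In particular $B'\succeq B/2$.

Set $a=(1-\|v\|^2)^{-1}$ and $a'=(1-v^\top Rv)^{-1}$, both at most $2$. The Sherman–Morrison formula gives
$$Q_1-Q=(1+\gamma)a\,vv^\top-a'Rvv^\top R=(\gamma a+a-a')vv^\top+a'\big(Pvv^\top+Rvv^\top P\big).$$
Here $0\le a-a'=aa'v^\top Pv\le4\omega$, so the coefficient of $vv^\top$ is at most $4\gamma$. Moreover,
$$\|Q^{-1/2}v\|\le\frac{\sqrt\omega}\gamma,\qquad\|Q^{-1/2}Rv\|\le\frac{\sqrt\omega}\gamma,\qquad\|Q^{-1/2}Pv\|\le\sqrt\omega.$$
It follows that $\|Q^{-1/2}(Q_1-Q)Q^{-1/2}\|_F\le8\omega/\gamma\le1/2$. Therefore
$$\operatorname{dist}(Q,Q_1)\le16\omega/\gamma\le Cd\ell/N.$$

**Changing $M$.** Now take coordinates with $B'=I$. Put $R_1=(I+MM^\top)^{-1}$ and $R'=(I+M'M'^\top)^{-1}$. Then
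$$Q'-Q_1=R_1(M'M'^\top-MM^\top)R'=-(R_1b)(R'M't)^\top-(R_1Mt)(R'b)^\top.$$
Since $R_1MM^\top R_1\preceq I-R_1\preceq Q_1$, we have $\|Q_1^{-1/2}R_1M\|\le1$. Likewise $\|Q'^{-1/2}R'M'\|\le1$. Both $Q_1$ and $Q'$ dominate $\gamma I$, so
$$\|Q_1^{-1/2}(Q'-Q_1)Q'^{-1/2}\|_F\le2\|b\|/\sqrt\gamma.$$
The squared left side is $\sum_i(\theta_i^{1/2}-\theta_i^{-1/2})^2$, where the $\theta_i$ are the eigenvalues of $Q_1^{-1}Q'$. This is at least $\sum_i\log^2\theta_i$. Also $z^\top B'^{-1}z\le2z^\top B^{-1}z\le8\Gamma/\gamma$. Hence
$$\operatorname{dist}(Q_1,Q')\le\frac{C\sqrt\Gamma}{\gamma m\Delta}\le\frac{Cd\sqrt\ell}{m\Delta\sqrt h}.$$

**Combining the steps.** We have $\sqrt{r\ell}\le\ell\sqrt{2C_2(1+h/\Delta^2)}$. The definition of $h$ gives
$$\sqrt{1+h/\Delta^2}\le2+K/\Delta^2,\qquad\frac d{\Delta\sqrt h}\sqrt{1+h/\Delta^2}\le2(1+d/\Delta^2),$$
where the second bound uses $1/h\le1/d+1/\Delta^2$. By the choice of $m$ and $N$,
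$$\kappa:=\operatorname{dist}(Q,Q')\le\frac{C\sqrt{C_2}}{C_3\sqrt{r\ell}}\le\frac{c_0}{\sqrt{r\ell}}.$$

Finally, $Q'\preceq e^\kappa Q$, and each remaining residual either stays fixed or moves by $z/(n_j-1)$. The ratio $m/n_j$ grows by a factor of at most $1+4/m$. Thus $\psi(S')\le e^{\kappa/2}(1+4/m)\psi(S)$. Since $\kappa\le c_0/\ell$ and $m\ge C_3\ell^2$, this is at most $\psi(S)+1/\ell$. ∎

### C. Proofs of Theorems 8 and 9

We check Lemma 6 for Steps 3–4 of Algorithm 1, with $a=e^3$ and $\delta_0=3e^{-\ell}$. If $\psi(S)>2$, the round accepts with probability at most $e^{-\ell}$, and the condition holds. Otherwise Theorem 7 applies. We compare the output density under $S$ with that under $S'$, one factor at a time.

*Acceptance.* The ratio of acceptance probabilities is at most $e$.

*Projection.* Let $\theta_i$ be the eigenvalues of $Q'^{-1}Q$. Under $S$, the log density ratio of $W$ has the law of
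$$\frac12\sum_{t=1}^r\sum_{i=1}^d\big[(\theta_i-1)g_{it}^2-\log\theta_i\big],$$
with independent standard Gaussians $g_{it}$. By Lemma 3, except with probability $e^{-\ell}$, this is at most $C(r\kappa^2+\kappa\sqrt{r\ell}+\kappa\ell)$. That is at most $1$ for small $c_0$.

*Centroids.* Only $c_j$ is affected, and its mean moves by $W^\top z/(n_j-1)$. Except with probability $e^{-\ell}$, we have $\|W^\top z\|^2\le5r\cdot4\Gamma$. The shift is then at most $\nu/(3\sqrt\ell)$. So the log density ratio is at most $1/(18\ell)+\sqrt2/3<1$, except with further probability $e^{-\ell}$.

The total ratio is thus at most $e^3$ outside an event of probability $3e^{-\ell}$. By Lemma 6, one round is $(2e^3N/n,\,3e^{-\ell})$-DP. Composing $\ell$ rounds gives $(\epsilon,\delta)$-DP. Each round uses a fixed number of matrix operations of polynomial size. This proves Theorem 8.

For Theorem 9, note that deleting records preserves (2). Replacing one record therefore changes each $u(I)$ by at most $1$, so Step 3 is an $\epsilon$-DP exponential mechanism (McSherry and Talwar, 2007). Step 4 is private for each $\hat I$ and uses disjoint records. ∎

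### D. Proof of Theorem 10

The algorithm is affine equivariant, so assume $\Sigma=I$. Consider one round, and draw $W$ and the centroids whether or not the round accepts. Each estimate below fails with probability $O(e^{-\ell})$. There are $O(\ell(N+K^2))$ such estimates over all rounds. By the choice of $C_1$, they all hold with probability at least $1-\alpha/2$.

**The sample.** Each $n_j$ is binomial with mean $2m$, so $m\le n_j\le3m$. Condition on the labels, and put $p=|S|-K\in[0.49N,1.5N]$.

The residuals can be written as $z_i=G^\top\xi_i$. Here the $\xi_i\in\mathbb R^p$ are fixed vectors of norm at most $1$, and $G$ is a $p\times d$ standard Gaussian matrix independent of the class means. Also $B=G^\top G/N$. Lemmas 3 and 4 give
$$\tfrac14I\preceq B\preceq2I,\qquad\|\hat\mu_j-\mu_j\|^2\le(2d+3\ell)/m\le10^{-6}\Delta^2.$$
The matrix $H=B^{1/2}QB^{1/2}$ has norm at most $2$, and its trace is at most $\gamma d+\min\{d,K\}\le2h$. Hence $\|Q\|\le8$ and $\operatorname{tr}Q\le8h$.

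**Acceptance.** The frame $O=G(G^\top G)^{-1/2}$ is uniformly distributed and independent of $G^\top G$ and the class means. It is therefore independent of $H$. So $B^{-1/2}z_i=\sqrt N\,O^\top\xi_i$ is independent of $H$ and has the law of $\sqrt N\,\|\xi_i\|\,g_{1:d}/\|g\|$, for standard Gaussian $g\in\mathbb R^p$.

Lemma 3 gives $\|g\|^2\ge N/5$ and $g_{1:d}^\top Hg_{1:d}\le5\ell\operatorname{tr}H$. Thus $z_i^\top Qz_i\le50h\ell=\Gamma$, and $\psi(S)\le1$. Every round then accepts with probability $1/2$, and the chance that none accepts is at most $2^{-\ell}\le\alpha/2$.

**Separation.** Let $j$ be $\Delta$-isolated and $k\ne j$. Put
$$\hat u=\hat\mu_j-\hat\mu_k=\tfrac\Delta4M(e_j-e_k).$$
We have $\|\hat u\|\ge0.9\Delta$ and $M^\top(B+MM^\top)^{-1}M\preceq I$. Therefore
$$\hat u^\top Q\hat u\ge\hat u^\top B^{-1}\hat u-\hat u^\top(A+B)^{-1}\hat u\ge\frac{0.81\Delta^2}2-\frac{\Delta^2}8\ge\frac{\Delta^2}4.$$
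By Lemma 3, $\|W^\top\hat u\|^2\ge r\Delta^2/8$.

The choice of $m$ makes $\nu\le\Delta/1000$. Lemma 3 then bounds each $\|c_k-W^\top\hat\mu_k\|$ and each $\|W^\top(\hat\mu_k-\mu_k)\|$ by $\sqrt r\,\Delta/100$. Consequently,
$$\|c_j-c_k\|\ge\sqrt r\,\Delta/3,\qquad\|c_j-W^\top\mu_j\|\le\sqrt r\,\Delta/50.$$
Lemma 4 gives $\|W\|^2\le16h+64r$.

**Classification.** Let $x=\mu_j+g$ be a fresh point. For $W^\top x$ to be at least as close to $c_k$ as to $c_j$, the component of $W^\top g$ along $c_k-c_j$ must exceed $\sqrt r\,\Delta/8$. This component is a centered Gaussian with variance at most $\|W\|^2$. The probability is at most
$$\exp\Big(-\frac{r\Delta^2}{128(16h+64r)}\Big)\le\exp\big(-c\min\{C_2\ell,\Delta^2\}\big)\le\frac\alpha K.$$
Summing over $k$ finishes the proof. ∎

### E. Proof of Theorem 11

The estimates on the first $n_1$ records below hold together with probability at least $1-\alpha$, by the choice of $C_4$ and $C_1$. Let $n_j$ now count these records. Then $n_j\ge n_1/(2K)$ for every $j$.

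**The true features fit.** Let $I^*$ witness $(s,\Delta)$-separation. For each pair $j\ne k$, take $w$ supported on $I^*$ and proportional to $\Sigma_{I^*I^*}^{-1}(\mu_j-\mu_k)_{I^*}$, with $\|w\|_\Sigma=1/\sqrt{2\ell}$. Take $a_y=w^\top\mu_y$. Gaussian tails give (2) for all records, so $u(I^*)=0$. It follows that
$$u(\hat I)\le\frac2\epsilon(s\log d+\ell)\le\frac{\alpha n_1}{100}.$$

Fix a largest subsample that fits $\hat I$. Call a class *lost* if more than half of its records are missing from this subsample. At most $\alpha K/25$ classes are lost.

**Every witness has $\|w\|_\Sigma\le1$.** Before looking at the features, form at least $n_1/3$ disjoint pairs of records with equal labels. Their differences are independent $\mathcal N(0,2\Sigma)$ vectors. For any witness $w$ in (2), at least $97\%$ of these differences $\zeta$ satisfy $|w^\top\zeta|\le2$.

Such slabs, over all $s$-sparse $w$, have VC dimension $O(s\ell)$. Since $n_1\ge C_4s\ell^2$, their empirical frequencies are uniformly within $0.1$ of their probabilities (Vershynin, 2018). Hence $\Pr[|w^\top\zeta|\le2]\ge0.87$, which forces $\|w\|_\Sigma\le1$.

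**Classes that are not lost stay apart.** For each $j$ and each $I$ of size $s$, consider the matrix with rows $\Sigma_{II}^{-1/2}(x_i-\mu_j)_I$ over the records of class $j$. By Lemma 4 and a union bound, all these matrices have norm at most $\sqrt{n_j}+3\sqrt{s\ell}$.

If $j$ is not lost, average (2) over its retained records and apply Cauchy–Schwarz. This gives
$$|a_j-w^\top\mu_j|\le1+\sqrt2\,\big(1+3\sqrt{s\ell/n_j}\big)\le\Delta_1/4.$$
So if neither $j$ nor $k$ is lost, then $w^\top(\mu_j-\mu_k)\ge\Delta_1/2$. Their Mahalanobis distance on $\hat I$ is therefore at least $\Delta_1/2$.

By the triangle inequality, each lost class is closer than $\Delta_1/4$ to at most one class that is not lost. Thus all but $2\alpha K/25$ classes are $(\Delta_1/4)$-isolated on $\hat I$. Theorem 10 applies to the remaining records, which are independent of $\hat I$. The total error is at most $\alpha+2\alpha/25$. ∎

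### F. Proofs of Theorems 12–14

We begin with the standard tracing inequality.

**Lemma 16** *Fix a model. Let $o$ be the output of an $(\epsilon,\delta)$-DP algorithm on independent records $\zeta_1,\dots,\zeta_n$, with $\epsilon\le1$, and let $\zeta$ be a fresh record. Suppose $\mathbb E_\zeta T(o,\zeta)=0$ and $|T(o,\zeta)|\le b(\zeta)$ for every $o$. Then*
$$|\mathbb E\,T(o,\zeta_i)|\le2\epsilon\,\mathbb E|T(o,\zeta)|+2\delta\,\mathbb E\,b(\zeta).$$

*Proof.* Let $o'$ be the output after replacing $\zeta_i$ by an independent copy. Then $(o',\zeta_i)$ has the law of $(o,\zeta)$. Apply DP, in both directions, to the positive and negative parts of $T(\cdot,\zeta_i)$, and use $e^\epsilon\le1+2\epsilon$ and $e^{-\epsilon}\ge1-\epsilon$. ∎

For Theorems 12 and 14, let $\Sigma=I$ and draw the means independently from $\pi=\mathcal N(0,\tau^2I)$, where $\tau^2=\Delta^2/d$.

**Lemma 17** *Let each $F_j(\cdot,o)$ be $1$-Lipschitz with bounded second derivatives, and put $\bar F_j(o)=\int F_j(\mu,o)\,d\pi(\mu)$. Then*
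$$\sum_j\mathbb E\big[F_j(\mu_j,o)-\bar F_j(o)\big]\le4n\epsilon\tau^2.$$

*Proof.* The usual solution of Stein's equation is
$$\phi_j(\mu,o)=\tau^2\int_0^1\mathbb E_{\mu'\sim\pi}\nabla F_j\big(t\mu+\sqrt{1-t^2}\,\mu',o\big)\,dt.$$
It satisfies $\|\phi_j\|\le\tau^2$ and $\mu^\top\phi_j/\tau^2-\operatorname{div}\phi_j=F_j-\bar F_j$. Integrating by parts in $\mu_j$ against the prior times the likelihood gives
$$\sum_j\mathbb E[F_j-\bar F_j]=\sum_{i=1}^n\mathbb E\big[\phi_{y_i}(\mu_{y_i},o)^\top(x_i-\mu_{y_i})\big].$$
Apply Lemma 16 conditionally on the means. Each summand is at most $\tau^2(2\epsilon+2\delta\sqrt d)\le4\epsilon\tau^2$. ∎

**Proof of Theorem 12.** By Lemma 3, the random model is $\Delta$-separated with probability at least $1-K^2e^{-d/16}\ge0.99$. So the learner's expected accuracy is at least $0.89$.

Let $F_j(\mu,f)=\Pr[f(\mu+g)=j]$ for standard Gaussian $g$. Its gradient is $\mathbb E[g\,\mathbf 1\{f(\mu+g)=j\}]$, which has norm at most $1$. Its second derivatives are bounded in the same way. Since $\sum_j\bar F_j=1$, Lemma 17 gives
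$$0.89\le\frac1K+\frac{4n\epsilon\Delta^2}{Kd}.$$
As $K\ge2$, the claim follows. ∎

**Proof of Theorem 14.** By Lemma 4, with probability at least $0.99$ all singular values of $[\mu_1,\dots,\mu_K]$ lie in $[0.8\Delta,1.2\Delta]$. The model then belongs to the stated family.

Let $\Pi$ project onto the output subspace. On success, $\|\Pi(\mu_j-\mu_k)\|\ge\Delta/2$ for all $j\ne k$, so $\frac1K\sum_j\|\Pi\mu_j\|\ge\Delta/4$.

Take $F_j(\mu,\Pi)=(\tau^2+\|\Pi\mu\|^2)^{1/2}$. Then $\bar F_j\le\tau\sqrt K\le\Delta/10$, and Lemma 17 gives
$$0.89\cdot\frac\Delta4\le\frac\Delta{10}+\frac{4n\epsilon\Delta^2}{Kd}.$$
Rearranging proves the claim. ∎

**Proof of Theorem 13.** Let $J=\lceil\log_2d\rceil$ and $p=\lfloor d/J\rfloor$. Suppose a learner has expected error at most $1/10$ with $n\le p/(8\epsilon)$. We show that $\Delta^2\ge p/225$, which contradicts the hypothesis for large $C$.

*The prior.* Split $Jp$ of the coordinates into blocks $1,\dots,J$ of size $p$. Write $v^{(t)}$ for block $t$ of a vector $v$.

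Let $U$ agree with the identity except in the blocks below the diagonal. For $a$ in block $t$ and $b$ in block $t'<t$, draw
$$U_{ab}\sim\mathcal N\big(0,L^{2(t-t')}\big)$$
independently, where $L=2d^3$. Let $\pi$ now denote this density.

Set $\Sigma=(U^\top U)^{-1}$ and $\mu_j=j\Delta e_*$, where $*$ is a coordinate in block $J$. Since $Ue_*=e_*$, every such model is $\Delta$-separated. Also, $g=U(x-\mu_y)$ is standard Gaussian.

*The sensitivity of the classifier.* Write $f_j(x)=\Pr[f(x)=j]$, and define
$$\bar f(x)=\frac1{K-1}\sum_{j<K}\int_0^1f_j\big(x+(j+\theta)\Delta e_*\big)\,d\theta\in[0,1],\qquad\beta=\mathbb E_g\big[g\,\bar f(U^{-1}g)\big].$$
Then $\|\beta\|\le1$. Differentiating the Gaussian density in $\theta$ shows that
$$-\Delta\beta_*=\frac1{K-1}\sum_{j<K}\big(\Pr[f(x)=j\mid y=j]-\Pr[f(x)=j\mid y=j+1]\big)\ge1-4\operatorname{err}(f).$$
Put $\rho_t=(p\,\mathbb E\|\beta^{(t)}\|^2)^{1/2}$, with the expectation over $U$, the data and the learner. We have shown that
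$$\rho_1\le\sqrt p,\qquad\rho_J\ge0.6\sqrt p/\Delta.\tag{3}$$

*Perturbing the prior.* Fix $t\ge2$. For $a$ in block $t$ and $b$ in block $t-1$, let $X_{ab}$ denote differentiation at $\theta=0$ along $U\mapsto(I-\theta e_ae_b^\top)U$. This flow subtracts a multiple of row $b$ from row $a$. It preserves the form of $U$, and it preserves Lebesgue measure on the free entries.

Since $\det U=1$, the score of a record along this flow is $g_ag_b$. Holding $f$ fixed, we obtain
$$X_{ab}\beta_b=\mathbb E_g[g_ag_b^2\,\bar f],\qquad X_{ab}\beta_a=\mathbb E_g[(g_a^2-1)g_b\,\bar f],$$
where $\bar f$ is evaluated at $U^{-1}g$. Summing over $a$ and $b$,
$$\sum_{a,b}X_{ab}(\beta_a\beta_b)=\mathbb E_g\big[\langle\beta^{(t)},g^{(t)}\rangle\|g^{(t-1)}\|^2\bar f\big]+\mathbb E_g\big[(\|g^{(t)}\|^2-p)\langle\beta^{(t-1)},g^{(t-1)}\rangle\bar f\big].$$
Write $\|g^{(t-1)}\|^2=p+(\|g^{(t-1)}\|^2-p)$. The two blocks are independent and $\operatorname{Var}\chi_p^2=2p$, so Cauchy–Schwarz gives
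$$\sum_{a,b}X_{ab}(\beta_a\beta_b)\ge p\|\beta^{(t)}\|^2-\sqrt{2p}\,\big(\|\beta^{(t)}\|+\|\beta^{(t-1)}\|\big).\tag{4}$$

*Using privacy.* Integration by parts against the prior times the likelihood yields
$$\mathbb E\sum_{a,b}X_{ab}(\beta_a\beta_b)=-\sum_{i=1}^n\mathbb E\big[\langle\beta^{(t)},g_i^{(t)}\rangle\langle\beta^{(t-1)},g_i^{(t-1)}\rangle\big]-\sum_{a,b}\mathbb E\big[\beta_a\beta_b\,X_{ab}\log\pi\big],\tag{5}$$
where $g_i=U(x_i-\mu_{y_i})$. There are no boundary terms, because $\beta$ and its derivatives along the flow are bounded and $\pi$ is Gaussian.

The quantity $X_{ab}\log\pi$ is a sum of at most $d$ terms $U_{ak}U_{bk}/\operatorname{Var}(U_{ak})$, each of $L^2$ norm $1/L$. So the last sum in (5) is at most $p^2d/L\le1/2$ in absolute value.

For the first sum, apply Lemma 16 conditionally on $U$, with envelope $\|g^{(t)}\|\,\|g^{(t-1)}\|$. Its absolute value is at most
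$$2n\epsilon\,\frac{\rho_t\rho_{t-1}}p+2n\delta p\le\frac{\rho_t\rho_{t-1}}4+\frac14.$$

*The recursion.* Combining (4) and (5) gives
$$\rho_t^2\le\sqrt2\,(\rho_t+\rho_{t-1})+\frac{\rho_t\rho_{t-1}}4+1.$$
If $\rho_t\ge\rho_{t-1}/2$, this implies $\rho_t^2/2\le3\sqrt2\,\rho_t+1$, so $\rho_t\le9$. Hence $\rho_t\le\max\{9,\rho_{t-1}/2\}$ in every case.

Since $\rho_1\le\sqrt p\le2^{J-1}$, we conclude that $\rho_J\le9$. By (3), $\Delta^2\ge p/225$, as required. ∎
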